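\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{The exact stepsize threshold for linear convergence of the golden ratio
algorithm for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact stepsize threshold of the golden ratio algorithm for EPs}
\institute{}
\maketitle

\begin{abstract}
We determine all stepsizes $\lambda$ for which the golden ratio algorithm solves every
strongly pseudomonotone equilibrium problem with Lipschitz-type constants at most $c$.
If $\lambda\le\sqrt5/(4c)$, the algorithm converges $R$-linearly in any Hilbert space, with
an explicit factor that improves on the known one. If $\lambda>\sqrt5/(4c)$, it can cycle,
even for a continuous bifunction on a polytope.
\end{abstract}

\section{Introduction}\label{intro}
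The equilibrium problem (EP) \cite{BO} covers convex minimization, variational inequalities
and Nash games. Extragradient methods \cite{FA,QMH} solve it with two convex programs per
iteration. The golden ratio algorithm (GRA) needs only one. It was invented by Malitsky
\cite{M} for variational inequalities and adapted to (EP) by Vinh \cite{V}.

Let $\varphi=(1+\sqrt5)/2$. Hieu \cite{H} proved that GRA converges $R$-linearly when the
bifunction is strongly pseudomonotone, has Lipschitz-type constants $c_1,c_2$, and
\begin{equation}\label{old}
0<\lambda<\frac{\varphi}{4\max\{c_1,c_2\}}.
\end{equation}
For a variational inequality with an $L_F$-Lipschitz operator one can take
$c_1=c_2=L_F/2$, and (\ref{old}) becomes $\lambda L_F<\varphi/2\approx0.809$.

Later work went in two directions. Adaptive stepsizes for (EP) were developed in
\cite{HSM,YLY}. For monotone variational inequalities, the averaging parameter $\varphi$ was
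replaced by larger numbers. Alacaoglu, B\"ohm and Malitsky \cite{ABM} and Chang, Li and Yang
\cite{CLY} proved convergence for the parameter $2$ and $\lambda L_F<1$. Soe, Tam and
Vetrivel \cite{STV} treated all parameters in $(1,3)$ and showed that $3$ cannot be reached.
At the parameter $\varphi$, their stepsize bound is again $\varphi/(2L_F)$. These results
leave the following open.

\medskip\noindent
\textbf{Question:} \textit{For exactly which stepsizes does the linear convergence theorem
of \cite{H} hold?}

\medskip\noindent
We show that $\varphi$ in (\ref{old}) can be replaced by $\sqrt5=\varphi+1/\varphi$, with
equality allowed, and by no larger number. In the notation above, the new bound is
$\lambda L_F\le\sqrt5/2\approx1.118$. On the old range (\ref{old}), our convergence factor is
strictly smaller than that of \cite{H}.

Sect.~\ref{pre} fixes the assumptions. Sect.~\ref{main} proves the rate of convergence.
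Sect.~\ref{sharp} constructs a cycle for every stepsize above the threshold.

\section{Preliminaries}\label{pre}
Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Throughout,
$f:C\times C\to\mathbb R$ vanishes on the diagonal, is convex and lower semicontinuous in its
second argument, and is hemicontinuous in its first. The problem is
\[
\text{find } x^\dagger\in C\text{ with } f(x^\dagger,y)\ge0\text{ for all }y\in C.\tag{EP}
\]
We use two conditions, with constants $\gamma,c_1,c_2>0$ and for all $x,y,z\in C$:

\medskip
(SP)\quad $f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2$;

\smallskip
(LC)\quad $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$.

\medskip\noindent
Under (SP), problem (EP) has exactly one solution $x^\dagger$ (see \cite{MQ,H}), and
\begin{equation}\label{QG}
f(x,x^\dagger)\le-\gamma\|x-x^\dagger\|^2\qquad(x\in C).
\end{equation}
Condition (SP) holds whenever
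\begin{equation}\label{min}
\min\{f(x,y),f(y,x)\}\le-\gamma\|x-y\|^2\qquad(x,y\in C).
\end{equation}
We write $t_+=\max\{t,0\}$. For convex lower semicontinuous $h:C\to\mathbb R$, let
${\rm prox}_{\lambda h}(z)$ be the minimizer of $\lambda h+\frac12\|\cdot-z\|^2$ on $C$. It has
the following standard characterization \cite{BC}.

\begin{lemma}\label{prox}
A point $p\in C$ equals ${\rm prox}_{\lambda h}(z)$ if and only if
$\lambda(h(y)-h(p))\ge\ip{z-p}{y-p}$ for all $y\in C$.
\end{lemma}

\section{The $R$-linear rate of convergence of GRA}\label{main}
The iteration is the one studied in \cite{V,H}. Note that $\varphi^{-1}+\varphi^{-2}=1$.

\begin{algorithm}[GRA]\label{alg}
\textbf{Initialization:} Take $\bar x_0\in H$, $x_1\in C$ and $\lambda>0$.\\
\textbf{Iterative steps:} For $n\ge1$, set
\[
\bar x_n=\varphi^{-2}x_n+\varphi^{-1}\bar x_{n-1},\qquad
x_{n+1}={\rm prox}_{\lambda f(x_n,\cdot)}(\bar x_n).
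\]
\end{algorithm}

\begin{theorem}\label{th1}
Assume (SP), (LC) and
\[
0<\lambda\le\frac{\sqrt5}{4\max\{c_1,c_2\}}.
\]
Put $A=2\lambda c_1$ and $B=\sqrt5-2\lambda c_2$, and let $q$ be the unique root in
$(1/\varphi,1)$ of
\begin{equation}\label{q}
\frac{1-q^2}{(\varphi-1/q)^2}+\varphi^2\Big(1+\frac1q\Big)^2(A-Bq^2)_+=2\lambda\gamma .
\end{equation}
Then the iterates of Algorithm \ref{alg} satisfy
$\|x_n-x^\dagger\|+\|\bar x_n-x^\dagger\|=O(q^n)$.
\end{theorem}

The proof uses an energy with a negative term. Energies of this shape appear, for the
averaging parameter $2$, in \cite{ABM,CLY}. The constant $\sqrt5$ comes from testing the
proximal inequality at a point between $x_n$ and $x^\dagger$ instead of at $x^\dagger$.

\begin{proof}
The left side of (\ref{q}) decreases strictly from $+\infty$ to $0$ on $(1/\varphi,1]$,
because $A\le\sqrt5/2\le B$. So $q$ is well defined. Translate so that $x^\dagger=0$, and set
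\[
u_n=\bar x_n-x_{n+1},\qquad d_n=x_{n+1}-x_n,\qquad G_n=\|\bar x_n\|^2-\|\bar x_n-x_n\|^2 .
\]
Let $n\ge2$. By convexity and (\ref{QG}), the point $y=x_n/\varphi\in C$ satisfies
$f(x_n,y)\le-\varphi^{-2}\gamma\|x_n\|^2$. Lemma \ref{prox} with this $y$ gives
\begin{equation}\label{e1}
\lambda f(x_n,x_{n+1})\le\ip{u_n}{d_n+\varphi^{-2}x_n}-\varphi^{-2}\lambda\gamma\|x_n\|^2 .
\end{equation}
Lemma \ref{prox} at the previous step with $y=x_{n+1}$, followed by (LC), gives
\begin{equation}\label{e2}
\ip{u_{n-1}}{d_n}\le\lambda f(x_n,x_{n+1})+\lambda c_1\|d_{n-1}\|^2+\lambda c_2\|d_n\|^2 .
\end{equation}
Next we have the identity
\[
2\ip{u_n-u_{n-1}}{d_n}+2\varphi^{-2}\ip{u_n}{x_n}+\sqrt5\|d_n\|^2=G_n-G_{n+1}.
\]
Indeed, substitute $x_n=\bar x_n-u_{n-1}/\varphi$, $d_n=u_{n-1}/\varphi-u_n$ and
$\bar x_{n+1}=\bar x_n-u_n/\varphi^2$. Both sides become
$2\varphi^{-2}\ip{u_n}{\bar x_n}+\varphi^{-3}\|u_n\|^2-\varphi^{-2}\|u_{n-1}\|^2$.
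With $E_n=G_n+B\|d_{n-1}\|^2$, the identity and (\ref{e1}), (\ref{e2}) yield
\begin{equation}\label{e3}
E_{n+1}\le G_n+A\|d_{n-1}\|^2-2\varphi^{-2}\lambda\gamma\|x_n\|^2\le E_n .
\end{equation}

We claim that $E_n\ge0$. Put $z_n=2\bar x_n-x_n$. Then $G_n=\ip{z_n}{x_n}$ and
$d_{n-1}-z_{n-1}=x_n-2\bar x_{n-1}=\varphi^{-1}x_n-\varphi z_n$. Since $B\ge1$,
\[
E_n+\|z_{n-1}\|^2\ge\ip{z_n}{x_n}+\tfrac12\|\varphi^{-1}x_n-\varphi z_n\|^2
\ge\tfrac{\varphi^2}2\|z_n\|^2\ge\|z_n\|^2 .
\]
Hence $\sum_{k=2}^nE_k\ge-\|z_1\|^2$ for all $n$. A nonincreasing sequence whose partial sums
are bounded below has no negative term, so the claim holds.

Let $P=(A-Bq^2)_+$. From (\ref{e3}) and $G_n\le\|\bar x_n\|^2$,
\begin{equation}\label{e4}
E_{n+1}\le q^2E_n+(1-q^2)\|\bar x_n\|^2+P\|d_{n-1}\|^2-2\varphi^{-2}\lambda\gamma\|x_n\|^2 .
\end{equation}
With $\omega=1-1/(\varphi q)\in(0,1)$, convexity of the squared norm gives
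\[
\|\bar x_n\|^2\le\frac q\varphi\|\bar x_{n-1}\|^2+\frac{\|x_n\|^2}{\varphi^4\omega},\qquad
\|d_{n-1}\|^2\le\Big(1+\frac1q\Big)\|x_n\|^2+(1+q)\|x_{n-1}\|^2 .
\]
Define
\[
V_n=E_n+\kappa_1\|\bar x_{n-1}\|^2+\kappa_2\|x_{n-1}\|^2,\qquad
\kappa_1=\frac{1-q^2}{\varphi q-1},\quad\kappa_2=\frac{P(1+q)}{q^2}.
\]
As $1-q^2+\kappa_1=(1-q^2)/\omega$, the last two inequalities and (\ref{e4}) imply
\[
V_{n+1}\le q^2V_n+\Big[\frac{1-q^2}{\varphi^4\omega^2}+P\Big(1+\frac1q\Big)^2
-\frac{2\lambda\gamma}{\varphi^2}\Big]\|x_n\|^2 .
\]
The bracket vanishes by (\ref{q}). Therefore
$\kappa_1\|\bar x_n\|^2\le V_{n+1}\le q^{2(n-1)}V_2$. The estimate for $x_n$ follows from
$x_n=\varphi^2\bar x_n-\varphi\bar x_{n-1}$. \qed
\end{proof}

\begin{remark}
Under (\ref{old}), the proof in \cite{H} gives a factor $\sqrt\vartheta<1$, where
$\vartheta>4\lambda c_1/\varphi$ and
$1-\vartheta\le2\lambda\gamma(1-1/(\varphi\vartheta))$. Then $A\le B\vartheta$, and
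\[
(\varphi-\vartheta^{-1/2})^2-\big(1-1/(\varphi\vartheta)\big)=\varphi(1-\vartheta^{-1/2})^2>0 .
\]
So the left side of (\ref{q}) at $\sqrt\vartheta$ is below $2\lambda\gamma$, and
$q<\sqrt\vartheta$.

For fixed $\lambda,c_1,c_2$ with $A<B$ we have $q=1-\lambda\gamma/\varphi^2+O(\gamma^2)$ as
$\gamma\to0$. The first-order term is optimal. For $f(x,y)=\gamma x(y-x)$ on $\mathbb R$, GRA
has characteristic polynomial $\zeta^2-(1-\lambda\gamma)\zeta-\lambda\gamma/\varphi$, whose
larger root has the same expansion.
\end{remark}

\begin{remark}\label{asym}
The proof uses (SP) only through (\ref{QG}), and the stepsize bound only through
$\max\{A,1\}\le B$. If $c_1<c_2$, derive (\ref{e2}) with $y=x_n+td_n$, $t=\sqrt{c_1/c_2}$, use
$f(x_n,y)\le tf(x_n,x_{n+1})$, and divide by $t$. This replaces both constants by
$\sqrt{c_1c_2}$. Thus $\lambda(c_1+c_2)\le\sqrt5/2$ always suffices for $R$-linear
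convergence, and $\lambda\sqrt{c_1c_2}\le\sqrt5/4$ suffices when $c_1\le c_2$.
\end{remark}

\section{Sharpness of the stepsize bound}\label{sharp}
\begin{theorem}\label{th2}
Let $c>0$ and $\lambda>\sqrt5/(4c)$. There are a polytope $C$ in a Euclidean space and a
continuous bifunction $f$ on $C$, convex in its second argument and zero on the diagonal, such
that (SP) holds with some $\gamma>0$, (LC) holds with $c_1=c_2=c$, and Algorithm \ref{alg} has
a nonconstant periodic orbit.
\end{theorem}

Cycles are a familiar way to disprove convergence of first-order methods; see \cite{GDT}. Our
orbit is a zigzag along a very long closed curve. We first build a bifunction $g$ with
properties (LC) and (\ref{min}) on the convex hull of the zigzag. A small modification of $g$
then makes the zigzag an exact orbit.

\subsection{The polytope}
Put $\beta=\varphi^2$, $w=2/\varphi$ and $s=(\sqrt5\varphi^3/4)^{1/2}$. Then
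$ws^2=(\varphi^4-1)/2$ and $4ws^2/(1+4s^2)=\sqrt5/2$.

For $2\pi$-periodic functions, $\int$ is the mean over a period and $\ip ab=\int ab$. Let
$F_m\ge0$ be the Fej\'er kernel of degree $m$, with mean $1$. Set
\[
\psi=\frac{F_m-1}{\|F_m-1\|},\qquad \nu=\frac2{\|F_m-1\|},
\]
and let $\Psi$ be the primitive of $\psi$ with mean zero. Then $\|\psi\|=1$,
$\nu+\psi\ge\nu/2$, and $\nu\to0$ as $m\to\infty$. Define
\[
S=s\sqrt{1+\nu^2},\qquad L=\frac{4wS^2}{1+4S^2},\qquad\alpha=\beta+L,\qquad W=\frac{w\alpha}\beta .
\]
Thus $L<w<W$ and $4(w-L)S^2=L$. As $m\to\infty$ we have $L\to\sqrt5/2$, $S\to1.538\ldots$,
$\alpha\to3.736\ldots$ and $W\to1.763\ldots$. Hence, for large $m$,
\begin{gather}
\max_{\xi\in[0,1]}\big[\tfrac L4(1+\xi)+\tfrac{W-L}2S^2(1-\xi^2)\big]<L,\label{n1}\\
\max\big\{3L,\ k_1+\tfrac L2,\ k_2+1.1L\big\}<\alpha-\tfrac14,\label{n2}
\end{gather}
where $k_1=\max\{1.05WS,WS^2/2\}$ and $k_2=\max\{1.06wS,LS^2/4+L/2\}$. In the limit, the left
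side of (\ref{n1}) is about $1.07$, and the three numbers in (\ref{n2}) are about $3.35$,
$3.41$ and $3.25$.

We fix such an $m$, then $\delta\in(0,10^{-4})$, and finally a large even integer $N$. Put
$\theta=2\pi/N$. \emph{The symbols $O$ and $o$ refer to $N\to\infty$. They are uniform in all
points and indices, but may depend on $m$ and $\delta$.} In particular, $o(X)$ is bounded in
absolute value by $\varepsilon_NX$ with $\varepsilon_N\to0$. \emph{The letter $M$ denotes
positive constants that depend only on $m$.}

Let $H$ be the space of pairs $x=(a_x,b_x)$ of real trigonometric polynomials of degree at most
$m$ with $\int a_x=0$, normed by $\|x\|^2=\|a_x\|^2+\|b_x\|^2$. For $n\in\mathbb Z$ set
\[
\psi_n=\psi(\cdot+n\theta),\quad\rho_n=\nu+\psi_n,\quad
a_n=\theta^{-1}\Psi(\cdot+n\theta),\quad b_n=(-1)^ns\rho_n .
\]
The points $p_n=(a_n,b_n)$ have period $N$. Let $C$ be their convex hull.

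For $x\in C$ put $\rho_x=\nu+\theta a_x'$ and $\sigma_x=b_x/\rho_x$. The following bounds hold
at every $p_n$, and hence on $C$:
\[
\rho_x\ge\nu/2,\quad|b_x|\le s\rho_x,\quad\|\theta a'_x\|\le1,\quad\|b_x\|\le S,\quad
\|a_x\|\le\|a_0\|=\|\Psi\|/\theta .
\]
For $x,y\in C$ write $\Delta a=a_y-a_x$, $\Delta b=b_y-b_x$ and $d=\|y-x\|$. Define the
following functions of $(x,y)$, with $Z\ge0$:
\begin{align*}
\tau&=\theta\ip{a_x'}{a_y}=\ip{\rho_x}{\Delta a},\\
I&=\textstyle\int\rho_x\rho_y\sigma_x(\sigma_y-\sigma_x)
=\ip{b_x}{\Delta b}-\ip{b_x^2/\rho_x}{\rho_y-\rho_x},\\
Z^2&=\textstyle\int\rho_x\rho_y(\sigma_y-\sigma_x)^2=\int\rho_x(b_y-\sigma_x\rho_y)^2/\rho_y,\\
J&=I+\tfrac12Z^2=\tfrac12\textstyle\int\rho_x\rho_y(\sigma_y^2-\sigma_x^2).
\end{align*}
As functions of $y$, $\tau$ and $I$ are affine and $Z^2$ is convex. The functions $\tau$ and
$J$ are skew-symmetric, and $Z$ is symmetric. By the Cauchy--Schwarz inequality,
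\begin{equation}\label{b1}
|\tau|\le\|\Delta a\|,\qquad|J|\le\min\{SZ,S^2/2\}.
\end{equation}
Since $\|\rho_y-\rho_x\|\le m\theta\|\Delta a\|$ and
$Z=\|\sqrt{\rho_x/\rho_y}\,b_y-\sqrt{\rho_y/\rho_x}\,b_x\|$,
\begin{equation}\label{b2}
I=\ip{b_x}{\Delta b}+O(\theta\|\Delta a\|),\qquad Z=\|\Delta b\|+O(\theta\|\Delta a\|).
\end{equation}
A skew bilinear form $\mathcal B$ satisfies
$\mathcal B(x,z)-\mathcal B(x,y)-\mathcal B(y,z)=\mathcal B(x-y,z-y)$. This applies to $\tau$.
It also applies to $2J=\ip{\rho_x}{b_y^2/\rho_y}-\ip{\rho_y}{b_x^2/\rho_x}$ in the variables
$\rho_x$ and $b_x^2/\rho_x$, whose Lipschitz constants on $C$ are $O(\theta)$ and $O(1)$.
Therefore
\begin{equation}\label{coc}
X(x,z)-X(x,y)-X(y,z)=O(\theta\|x-y\|\|y-z\|)\qquad\text{for }X\in\{\tau,J\}.
\end{equation}

\subsection{A potential supported near the orbit}
For $j$ modulo $N$ and $x\in C$ define
\begin{align*}
t_j(x)&=\ip{\psi_j}{a_x-a_j},\\
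\eta_j(x)&=1+\theta(\|a_0\|^2-\|a_x\|^2)+\theta\ip{a_j}{a_j-a_x}\ \ge1,\\
\Theta_j(x)&=\frac L4\Big(1-\frac{\ip{b_j}{b_x}}{S^2}\Big)+\frac{W-L}2(S^2-\|b_x\|^2)
-\frac L2t_j(x)^2-\delta\log\eta_j(x),
\end{align*}
and let $\Theta=\max\{0,\max_j\Theta_j\}$.

\begin{lemma}\label{pot}
(a) We have $0\le\Theta\le L$. There is $K_0$, independent of $N$, such that
$\Theta_j(y)\ge0$ implies $\|y-p_j\|\le K_0$.\\
(b) With $t=t_j(y)$, we have $\Theta(y)-\Theta_j(y)\ge\frac L2(t^2-1)_+-o(t^2)$.\\
(c) We have $\Theta(p_n)=o(1)$ and $\Theta_{n+1}(p_n)=o(1)$.
\end{lemma}

\begin{proof}
(a) The first harmonic of $\Psi$ is nonzero, so $\|a_k-a_j\|\ge|k-j|/M$ for $|k-j|\le N/2$.
By Taylor's formula, the component of $a_k-a_j$ orthogonal to $\psi_j$ has norm at most
$M\theta(k-j)^2$. Also $2\ip{a_j}{a_j-a_k}=\|a_k-a_j\|^2$. Thus
\[
\|a_y-a_j-t_j(y)\psi_j\|\le M\theta\ip{a_j}{a_j-a_y}
\]
for every $y=p_k$, and by convexity for every $y\in C$. Together with (\ref{n1}), this gives
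\begin{equation}\label{geo}
\|y-p_j\|\le|t_j(y)|+M\eta_j(y),\qquad
\Theta_j(y)\le L-\tfrac L2t_j(y)^2-\delta\log\eta_j(y),
\end{equation}
and (a) follows.

(b) If $k$ and $\|y-p_j\|$ stay bounded, Taylor's formula gives
\begin{equation}\label{shift}
\begin{gathered}
t_{j+k}(y)=t_j(y)-k+O(\theta),\qquad\eta_{j+k}(y)=\eta_j(y)+O(\theta),\\
b_{j+k}=(-1)^kb_j+O(\theta).
\end{gathered}
\end{equation}
The claim is trivial if $|t|\le1$, and follows from (\ref{geo}) if $\eta_j(y)\ge e^{L/\delta}$.
Fix $R>1$. If $|t|\ge R$, then (\ref{geo}) gives the claim with error at most $Lt^2/R^2$. In
the remaining case $\|y-p_j\|$ is bounded by (\ref{geo}). Choose an even $k$ with $|t-k|\le1$.
Then (\ref{shift}) gives $\Theta_{j+k}(y)-\Theta_j(y)\ge\frac L2(t^2-1)-O(\theta)$. Since $R$
is arbitrary, (b) follows.

(c) By (a), only bounded $k$ (modulo $N$) can have $\Theta_{n+k}(p_n)\ge0$. For bounded $k$,
(\ref{shift}) gives $\Theta_{n+k}(p_n)=\frac L4(1-(-1)^k)-\frac L2k^2+O(\theta)$. The main term
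is nonpositive, and it vanishes for $k=1$. \qed
\end{proof}

\subsection{An auxiliary bifunction}
For $k>0$, the function $h_k(t)=\frac L2\big(t^2-(|t|-k)_+^2\big)$ is convex and
$kL$-Lipschitz. Put $K=K_0+\delta^{-1/2}$ and
\[
U_j=\{x\in C:|t_j(x)|\le4,\ \|x-p_j\|\le K\},\qquad P_j(x)=\theta^{-3}{\rm dist}(x,U_j).
\]
Once $j,x,y$ are given, we abbreviate
\[
r=-t_j(x),\quad t=t_j(y),\quad\tau_j=r+t=\ip{\psi_j}{\Delta a},\quad
R_j=L(|r|-3)_+(1+t\,{\rm sgn}\,r).
\]
Define
\begin{align*}
v(x,y)&=-\alpha\tau+WI+\theta^3\ip x{y-x}-\Theta(x),\\
g_*(x,y)&=v(x,y)+\tfrac{W-L}2Z^2+h_3(\tau),\\
g_j(x,y)&=v(x,y)+\Theta_j(x)+\ip{\nabla\Theta_j(x)}{y-x}-R_j-P_j(x),
\end{align*}
and $g=\max\{g_*,\max_jg_j\}$. Each $g_j$ is affine in $y$ and $g_*$ is convex in $y$. So $g$
is continuous and convex in $y$. We compare $g$ with the skew-symmetric function
\[
\Omega(x,y)=-\alpha\tau+WJ+\tfrac{\theta^3}2(\|y\|^2-\|x\|^2)+\Theta(y)-\Theta(x),
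\]
which also satisfies (\ref{coc}).

Call an index $i$ \emph{admissible} at $x$ if $i=*$ or ${\rm dist}(x,U_i)\le\sqrt\theta$. Both
$g_*$ and $g_j+P_j$ are $O(\theta^{-2})$, so only admissible indices attain the maximum in $g$.
For admissible $j$ we have $|r|\le4+o(1)$, $\|x-p_j\|=O(1)$ and $\eta_j(x)=O(1)$.

Let $\Lambda_j=\ip{\nabla(-\delta\log\eta_j)(x)}{y-x}$ and $\xi=\eta_j(y)/\eta_j(x)$. Let
$D_j=-\delta\log\xi-\Lambda_j$ be the linearization error. As $\eta_j$ is quadratic,
\[
\Lambda_j=\delta(1-\xi)-\frac{\delta\theta\|\Delta a\|^2}{\eta_j(x)},\qquad
D_j=\delta(\xi-1-\log\xi)+\frac{\delta\theta\|\Delta a\|^2}{\eta_j(x)}.
\]
We have $\xi-1-\log\xi\ge\frac12(1-\xi)_+^2$, and the Hessian of $\log\eta_j$ is bounded by $M$
on $C$. Hence
\begin{equation}\label{D}
0\le D_j\le M\delta d^2,\qquad\Lambda_j\le\sqrt{2\delta D_j}.
\end{equation}
For admissible $j$ we also get $\theta\|\Delta a\|=o(\sqrt{D_j})$. Since
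$\tau-\tau_j=\ip{\rho_x-\rho_j}{\Delta a}=O(\theta\|\Delta a\|)$, it follows from (\ref{b2})
that
\begin{equation}\label{err}
|\tau-\tau_j|+\big|Z-\|\Delta b\|\big|+|I-\ip{b_x}{\Delta b}|=o(\sqrt{D_j}).
\end{equation}
Set $D_*=P_*=0$ and
\[
T_*=\Theta(y)+\tfrac L2(|\tau|-3)_+^2,\qquad T_j=\Theta(y)-\Theta_j(y)+R_j .
\]
We have the identities
\begin{gather*}
v=\Omega-\Theta(y)-\tfrac W2Z^2-\tfrac{\theta^3}2d^2,\\
\Theta_j(x)+\ip{\nabla\Theta_j(x)}{y-x}
=\Theta_j(y)+\tfrac L2\tau_j^2+\tfrac{W-L}2\|\Delta b\|^2-D_j .
\end{gather*}
With (\ref{err}), they show that every admissible $i$ satisfies
\begin{equation}\label{exp}
g_i+P_i=\Omega-T_i+\tfrac L2(\tau^2-Z^2)-D_i-\tfrac{\theta^3}2d^2+o(\tau^2+Z^2+D_i).
\end{equation}

\begin{lemma}\label{LCg}
Let $g(x,y)=g_i(x,y)$. For large $N$,
\begin{align}
g(x,y)&\le\Omega+h_4(\tau)-\tfrac L2Z^2-D_i-\tfrac{\theta^3}2d^2+o(\tau^2+Z^2+D_i),\label{up}\\
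g(x,y)&\ge\Omega+2h_2(\tau)-(\tfrac L2+M\delta)d^2.\label{low}
\end{align}
Moreover, $g(x,x)=0$, and $g$ satisfies (LC) with $c_1=c_2=L/2+M\delta$.
\end{lemma}

\begin{proof}
For $i=*$, (\ref{up}) is immediate from (\ref{exp}). For $i=j$ it follows from (\ref{exp}) and
(\ref{err}) once we show that every admissible $j$ satisfies
\begin{equation}\label{T}
T_j\ge\tfrac L2(|\tau_j|-4)_+^2-o(\tau_j^2).
\end{equation}
By the symmetry $(r,t)\mapsto(-r,-t)$ of the estimates below, assume $r\ge0$. Put
$e=(r-3)_+\le1+o(1)$. Lemma \ref{pot}(b) gives $T_j\ge\frac L2\Gamma-o(t^2)$, where
$\Gamma=(t^2-1)_++2e(1+t)$.

If $t\ge-1$, then $(|\tau_j|-4)_+\le(e+t-1)_+$. This number is at most $e+(t-1)_+$ and at most
$1+t$, so its square is at most $\Gamma$. If $t<-1$, then $\Gamma\ge(1+t)^2-o(t^2)$ and
$(|\tau_j|-4)_+\le|1+t|$. This proves (\ref{T}) with error $o(t^2)$, which is $o(\tau_j^2)$
when $|\tau_j|\ge1$. When $|\tau_j|<1$, either $e=0$ and $T_j\ge0$, or $-6<t<-2$ and
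$T_j\ge L/2-o(1)>0$. So (\ref{T}) holds.

For (\ref{low}), note that $\tau^2+Z^2\le(1+o(1))d^2$ by (\ref{b1}) and (\ref{b2}). In view of
(\ref{D}) and (\ref{exp}), it suffices to find an index $k$ with
\[
P_k(x)=0,\qquad T_k\le L(|\tau|-2)_+^2+(L\delta+o(1))d^2 .
\]
If $\Theta(y)=0$ or $d\ge\delta^{-1/2}$, take $k=*$. Otherwise $\Theta(y)=\Theta_j(y)>0$ for
some $j$, and Lemma \ref{pot} gives $\|x-p_j\|\le K$ and $|t|\le1+o(1)$. There are two cases.
\begin{itemize}
\item If $|r|\le4$, take $k=j$. Then $x\in U_j$ and $T_j=R_j$. If $R_j>0$, the positive
numbers $|r|-3$ and $1+t\,{\rm sgn}\,r$ have sum $|\tau_j|-2$. So
$R_j\le L(|\tau_j|-2)_+^2=L(|\tau|-2)_+^2+o(d^2)$.
\item If $|r|>4$, take $k=*$. Then $d\ge|\tau|\ge3-o(1)$, so
$T_*\le L+\frac L2(|\tau|-3)_+^2\le L(|\tau|-2)^2+o(d^2)$.
\end{itemize}

Taking $y=x$ in (\ref{up}) and (\ref{low}) gives $g(x,x)=0$. Finally, by convexity,
\[
h_4(\zeta_1+\zeta_2)=4h_2\big(\tfrac{\zeta_1+\zeta_2}2\big)\le2h_2(\zeta_1)+2h_2(\zeta_2).
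\]
So (\ref{up}) and (\ref{coc}) give
\begin{align*}
g(x,z)\le{}&\Omega(x,y)+2h_2(\tau(x,y))+\Omega(y,z)+2h_2(\tau(y,z))\\
&+o(\|x-y\|^2+\|y-z\|^2).
\end{align*}
Applying (\ref{low}) to $(x,y)$ and $(y,z)$ proves (LC). \qed
\end{proof}

\begin{lemma}\label{SPg}
For large $N$, $g$ satisfies (\ref{min}) with some $\gamma>0$. Moreover, $g(x,y)<0$ whenever
$\tau(x,y)>0$ and $\Omega(x,y)<0$.
\end{lemma}

\begin{proof}
By skew-symmetry we may assume $\tau=\tau(x,y)\ge0$. Let $g(x,y)=g_i(x,y)$, and put
$Q=LZ^2+D_i+\theta^3d^2$.

\emph{Case 1: $Q\ge1.1L\tau^2$.} By (\ref{up}),
$g(x,y)\le\Omega+\frac12(L\tau^2-Q)+o(Q)\le\Omega$. Now add (\ref{up}) for $(x,y)$ and for
$(y,x)$, and discard the nonpositive contribution of the $D$-term of the second pair. This
gives
\[
g(x,y)+g(y,x)\le L\tau^2-Q+o(Q)\le-Q/12\le-\theta^3d^2/12 .
\]
Both claims follow in this case.

\emph{Case 2: $Q<1.1L\tau^2$.} Now $Z\le1.05\tau$, $D_i\le2\tau^2$ and $\theta^3d^2\le2\tau^2$.
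In particular $\theta^3\ip x{y-x}=O(\theta^2d)=o(\tau)$. We show that $g(x,y)\le-\tau/5$. This
gives both claims, because $\tau\ge(\theta^3/2)^{1/2}d$ and $C$ is bounded.

Write $\tau'=\min\{\tau,1\}$ and $\tau''=(\tau-1)_+$. If $i=*$, then (\ref{b1}) and (\ref{n2})
give
\[
g_*\le-\alpha\tau+WJ+h_3(\tau)+o(\tau)
\le-\alpha\tau+(k_1+\tfrac L2)\tau'+3L\tau''+o(\tau)\le-\tau/5 .
\]
Let $i=j$, let $\bar r$ be the projection of $r$ onto $[-3,3]$, and put $T^0=T_j(x,x)$. Expand
the affine function $g_j(x,\cdot)$ at $x$. Using (\ref{err}) and $L/(4S^2)=w-L$, we get
\[
g_j\le-T^0-\alpha\tau+L\bar r\tau+\ip{Lb_x-(w-L)b_j}{\Delta b}+\Lambda_j+o(\tau).
\]
By (\ref{T}), $T^0\ge0$. If $r\ge1.1$, Lemma \ref{pot}(b) gives
\[
T^0\ge\tfrac L2(r-1)\big(r+1-2(r-3)_+\big)-o(1)\ge L(r-1.1).
\]
Thus $T^0\ge L(\bar r-1.1)_+$ in all cases, and $L\bar r\tau-T^0\le1.1L\tau'+3L\tau''$.

The inner product is at most $wS\|\Delta b\|\le1.06wS\tau$. It is also at most
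\[
L\|b_x\|(S-\|b_x\|)+2(w-L)S^2\le LS^2/4+L/2 .
\]
So it is at most $k_2\tau'$. Finally, $\Lambda_j\le2\sqrt\delta\,\tau\le\tau/50$ by (\ref{D}).
Hence (\ref{n2}) yields $g_j\le-\tau/4+\tau/50+o(\tau)\le-\tau/5$. \qed
\end{proof}

\subsection{The periodic orbit}
Put $\bar p_n=\sum_{k\ge0}\varphi^{-k-2}p_{n-k}$, so that
$\bar p_n=\varphi^{-2}p_n+\varphi^{-1}\bar p_{n-1}$. Define
\[
u_n=\bar p_n-p_{n+1},\qquad\ell_n(y)=(1-\delta)\ip{u_n}{y-p_n}-\delta .
\]

\begin{lemma}\label{orb}
For large $N$, all $n$ and all $y\in C$:\\
(a) $\ell_n(y)<g(p_n,y)+M\delta\|y-p_n\|^2$;\\
(b) $\ell_n(p_{n+1})\ge g(p_n,p_{n+1})$;\\
(c) if $\ell_n(y)\ge0$, then $\tau(y,p_n)>0$ and $g(y,p_n)<0$.
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
a_{n-k}=a_n-k\psi_n+\tfrac12k^2\theta\psi_n'+O(|k|^3\theta^2),\qquad
b_{n-k}=(-1)^kb_n+O(|k|\theta).
\]
Under the probability weights $\varphi^{-k-2}$, the means of $k$, $k^2$ and $(-1)^k$ are
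$\varphi$, $\varphi^4$ and $\varphi^{-3}$. Since $\varphi+1=\beta$, $(\varphi^4-1)/2=ws^2$ and
$1+\varphi^{-3}=w$,
\begin{equation}\label{u}
u_n=\big(-\beta\psi_n+ws^2\theta\psi_n'+O(\theta^2),\ wb_n+O(\theta)\big).
\end{equation}

(a) For $x=p_n$ and $j=n+1$ we have $x\in U_j$, $r=1+o(1)$ and $R_j=0$. By Lemma
\ref{pot}(c), $g_j(p_n,p_n)=o(1)$. The logarithmic term contributes at most $M\delta$ to the
gradient of the affine function $g_j(p_n,\cdot)$. The remaining terms contribute
\[
\big((L-\alpha)\psi_n,\ Wb_n+(w-L)b_n-(W-L)b_n\big)+o(1)=u_n+o(1).
\]
So $\ell_n(y)-g(p_n,y)\le M\delta d-\delta/2$, where $d=\|y-p_n\|$. Now use
$Md\le M^2d^2+1/4$.

(b) For the pair $(p_n,p_{n+1})$ we have $\tau=1+o(1)$, $J=0$, $Z^2=4S^2+o(1)$ and
$\Omega=-\alpha+o(1)$. Put $\mu=\beta+2wS^2>2$. By (\ref{up}),
\[
g(p_n,p_{n+1})\le-\alpha+L/2-2LS^2+o(1)=-\mu+o(1).
\]
By (\ref{u}), $\ell_n(p_{n+1})=-\mu+\delta(\mu-1)+o(1)$, which is larger.

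(c) Integration by parts gives $\ip{\theta\psi_n'}{a_y-a_n}=-\ip{\rho_n}{\rho_y-\rho_n}$. Also
$b_n^2/\rho_n=s^2\rho_n$. So (\ref{u}) implies
\[
\ip{u_n}{y-p_n}=-\beta\tau(p_n,y)+wI(p_n,y)+O(\theta).
\]
If $\ell_n(y)\ge0$, the left side is at least $\delta$. We have $I(p_n,y)\le0$, because
$|\sigma_y|\le s=|\sigma_{p_n}|$. Hence $\tau(y,p_n)>0$. Using $J\ge I$, $\Theta(y)\ge0$ and
Lemma \ref{pot}(c), we also get
\[
\Omega(p_n,y)\ge\frac\alpha\beta\big(-\beta\tau(p_n,y)+wI(p_n,y)\big)-o(1)>0 .
\]
So $\Omega(y,p_n)<0$, and Lemma \ref{SPg} gives $g(y,p_n)<0$. \qed
\end{proof}

\noindent\textit{Proof of Theorem \ref{th2}.}
Fix $N$ so large that Lemmas \ref{LCg}--\ref{orb} hold. For $\kappa>0$ define
\[
f_\kappa(x,y)=\max\Big\{g(x,y),\ \max_n\big[\ell_n(y)-\kappa\|x-p_n\|\big]\Big\}.
\]
This function is continuous and convex in $y$.

We have $\ell_n(p_n)=-\delta<g(p_n,p_n)$. By this, Lemma \ref{orb}(a) and compactness, there is
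$\iota>0$ such that, whenever $\|x-p_n\|\le\iota$,
\[
\ell_n(y)\le g(x,y)+M\delta d^2\ \text{ for all }y\in C,\qquad
\ell_n(y)\le g(x,y)\ \text{ if }d\le\iota .
\]
We take $\iota$ smaller than the distance between any two distinct points $p_n$. For large
$\kappa$, the $n$th bracket is below $g$ whenever $\|x-p_n\|\ge\iota$. Consequently,
\begin{equation}\label{f}
\begin{gathered}
g\le f_\kappa\le g+M\delta d^2,\qquad f_\kappa=g\ \text{ if }d\le\iota,\\
f_\kappa(p_n,\cdot)=\max\{g(p_n,\cdot),\ell_n\}.
\end{gathered}
\end{equation}
By Lemma \ref{LCg}, $f_\kappa$ vanishes on the diagonal and satisfies (LC) with
$c_1=c_2=L/2+M\delta$, for a larger $M$.

Next we prove (SP). For fixed $(x,y)$ and large $\kappa$, the value $f_\kappa(x,y)$ equals
$\max\{g(x,y),\ell_n(y)\}$ if $x=p_n$, and equals $g(x,y)$ if $x$ is not on the orbit. Let
$x\ne y$. By Lemma \ref{SPg}, one of $g(x,y)$ and $g(y,x)$ is negative. If $x=p_n$ and
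$\ell_n(y)\ge0$, then $g(y,x)<0$ by Lemma \ref{orb}(c). If in addition $y=p_k$, then
$\ell_k(p_n)<0$, since otherwise $\tau(p_k,p_n)$ and $\tau(p_n,p_k)$ would both be positive.
The same holds with $x$ and $y$ interchanged. Thus every pair $x\ne y$ belongs, for large
$\kappa$, to the relatively open set
\[
\big\{(x,y)\in C\times C:\min\{f_\kappa(x,y),f_\kappa(y,x)\}<0\big\}.
\]
These sets increase with $\kappa$. So for one large $\kappa$ the minimum is negative, and
bounded away from zero, on the compact set $\{d\ge\iota\}$. On $\{d\le\iota\}$ we use (\ref{f})
and Lemma \ref{SPg}. Hence $f_\kappa$ satisfies (\ref{min}) with some $\gamma>0$.

Now let $f=f_\kappa/(\lambda(1-\delta))$. By (\ref{f}) and Lemma \ref{orb}(b),
$f_\kappa(p_n,\cdot)\ge\ell_n$, with equality at $p_{n+1}$. Therefore
\[
\lambda\big(f(p_n,y)-f(p_n,p_{n+1})\big)\ge\ip{\bar p_n-p_{n+1}}{y-p_{n+1}}\qquad(y\in C).
\]
By Lemma \ref{prox}, Algorithm \ref{alg} started at $\bar x_0=\bar p_0$, $x_1=p_1$ produces
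$x_n=p_n$ for all $n$.

The bifunction $f$ satisfies (SP), and it satisfies (LC) with both constants equal to
$(L/2+M\delta)/(\lambda(1-\delta))$. Since $\lambda c>\sqrt5/4$, we can choose $m$ at the outset
so that $L/2<\lambda c$. As $M$ depends only on $m$, we can then choose $\delta$ so that these
constants are at most $c$. \qed

\medskip
Theorems \ref{th1} and \ref{th2} answer the question of Sect.~\ref{intro}.

\begin{corollary}
Let $c,\lambda>0$. The following are equivalent:\\
(i) GRA converges from all starting points for every problem satisfying (SP) and (LC) with
$\max\{c_1,c_2\}\le c$;\\
(ii) it converges $R$-linearly in all these cases;\\
(iii) $\lambda\le\sqrt5/(4c)$.
\end{corollary}

\begin{remark}
The dimension and the modulus $\gamma$ in Theorem \ref{th2} depend on $\lambda c$. We do not
determine the threshold for smaller classes, such as monotone bifunctions or a fixed dimension.
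For prescribed $c_1\ne c_2$, we do not claim that the conditions in Remark \ref{asym} are
necessary.
\end{remark}

\end{document}
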